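\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}

\title{SPARC: Minimax-Optimal Stochastic Generative Optimization\\ without an $\varepsilon$-Net}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Improving prompts, code and agents with an LLM optimizer consumes many noisy evaluations. For an optimizer that gains more than $\gamma$ with probability $\delta_0$, Ren, Nie, Xie and Cheng bound the number of evaluations that POLCA spends on $\gamma$-suboptimal programs by $O\big((\frac{B}{\gamma\delta_0}+\frac{\sigma^2N_\varepsilon}{\gamma^2})\log n\big)$. Here $B$ is the reward range, $\sigma$ is the noise level, and $N_\varepsilon$ is the size of an $\varepsilon$-Net of the program space. We introduce \textbf{S}equential \textbf{P}airwise \textbf{A}cceptance with \textbf{R}eplayed \textbf{C}hallengers (SPARC), an anytime algorithm that reduces this number to $O\big(\frac1{\delta_0}(1+\frac{\sigma^2}{\gamma^2})(\frac B\gamma+\log n)\big)$ on any program space. The size of the net disappears, and the logarithm becomes additive. A refined form of the bound is never worse than that of POLCA, up to a universal constant. We prove matching lower bounds, which determine the minimax rate at every horizon for unrestricted program spaces, and at long horizons for spaces of every finite size. SPARC takes $\gamma$ and $\delta_0$ as inputs, and we show that the optimal rate cannot be attained if either is unknown.
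\end{abstract}

\section{Introduction}

Generative optimization improves a program by alternating between evaluating it and asking a large language model (LLM) to revise it. Evaluations are usually noisy, because they depend on sampled tasks, stochastic agents or LLM judges. The optimizer also supplies an endless stream of candidates. A search algorithm must therefore decide how many candidates to examine and how carefully to examine each one.

\citet{ren2026} formalize this problem and analyze their algorithm POLCA, which combines a UCB priority with a filter that keeps the stored programs $\varepsilon$-separated in an embedding space. Mean rewards lie in $[0,B]$ and the noise is $\sigma^2$-sub-Gaussian. A program with mean at most $B-\gamma$ is improved by more than $\gamma$ with probability at least $\delta_0$. Their main theorem bounds the expected number of evaluations of such programs in $n$ iterations by a constant times
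\begin{equation}\label{eq:polca}
\Big(\frac{B}{\gamma\delta_0}+\frac{\sigma^2N_\varepsilon}{\gamma^2}\Big)\log n ,
\end{equation}
where $N_\varepsilon$ is the largest number of programs that the filter can admit.

The main weakness of \eqref{eq:polca} is $N_\varepsilon$. It is a packing number, so it can be exponential in the embedding dimension, and it is infinite when there is no filter. In addition, each of the $B/\gamma$ reward levels is charged a factor $\log n$. No lower bound accompanies \eqref{eq:polca}, so it was unclear which of these costs are inherent.

In this work, we show that neither is. Our algorithm SPARC keeps one incumbent program and replaces it when a challenger wins a sequential test. For unrestricted program spaces, with $\sigma>0$, $\delta_0\le1/2$ and $B\ge3\gamma$, it attains the minimax rate, which we show is of exact order
\begin{equation}\label{eq:rate}
\min\Big\{n,\;H\Big(\frac B\gamma+\log\Big(e+\frac{n\gamma}{HB}\Big)\Big)\Big\},
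\qquad H=\frac1{\delta_0}\Big(1+\frac{\sigma^2}{\gamma^2}\Big).
\end{equation}
When only $N_\varepsilon$ programs can occur, the same algorithm benefits without being told $N_\varepsilon$. The coefficient of $\log n$ is then at most of order $(1+\sigma^2/\gamma^2)\min\{N_\varepsilon,1/\delta_0\}$.

The analysis has to overcome three obstacles. First, a test can afford only constant confidence, so the incumbent sometimes gets worse and useful challengers are sometimes lost. Second, the optimizer may keep returning a lost challenger among many poor ones, and retesting all of them is too expensive. Third, the lower bound must cover algorithms that chain many revisions without testing the intermediate programs.

The improvement has a price. POLCA needs $\sigma$ and $n$, whereas SPARC needs $\sigma$, $\gamma$ and $\delta_0$. We prove that both additional inputs are necessary for the rate \eqref{eq:rate}.

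\section{Problem Setup}\label{sec:setup}

\paragraph{Problem Formulation}
We use the theoretical model of \citet[Section~4]{ren2026}. Each program $\theta$ in a countable space $\Theta$ has a $\sigma^2$-sub-Gaussian reward distribution with mean $\mu(\theta)\in[0,B]$. At \emph{step} $t$, the algorithm selects $\theta_t$, which is either the initial program $\theta_0$ or an earlier proposal. It observes an independent reward of $\theta_t$, and the optimizer returns a proposal $\theta_t'$. The law of $\theta'_t$ may depend on the entire history. Textual feedback acts through this law; the algorithm itself sees rewards and the identities of programs.

We take $\sigma>0$ and $0<\gamma\le B$. A program is \emph{bad} if $\mu(\theta)\le B-\gamma$, and \emph{good} otherwise.

\begin{assumption}[Strict improvement, \citealp{ren2026}]\label{ass}
There is $\delta_0\in(0,1)$ such that, whenever $\theta_t$ is bad,
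\[
\PP\big[\mu(\theta_t')>\mu(\theta_t)+\gamma \,\big|\, \text{history up to the selection of }\theta_t\big]\ge\delta_0 .
\]
\end{assumption}

\paragraph{Evaluation and Objective}
The quantity bounded in \eqref{eq:polca} is the expected number of reward observations of bad programs. We call it the \emph{regret}:
\[
R_n=\EE\big[\#\{t\le n:\mu(\theta_t)\le B-\gamma\}\big].
\]
Every evaluation counts, including the first evaluation of a proposal. An iteration of POLCA makes one or two evaluations, so its horizon and ours agree up to a factor of two.

\paragraph{Size of the Search Space}
Let $N\in\{1,2,\dots,\infty\}$ be an almost sure bound on the number of distinct programs among $\theta_0,\theta_1',\theta_2',\dots$. To model an $\varepsilon$-Net, we replace each filtered proposal by a stored program within distance $\varepsilon$, so that $N=N_\varepsilon$. Assumption~\ref{ass} then refers to proposals after filtering. The proof of \eqref{eq:polca} needs the same reading, since it treats an improving proposal as available for selection. Without a filter, the assumption concerns the raw optimizer.

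Throughout, $\lesssim$ and $\gtrsim$ hide universal constants only.

\section{Algorithm}\label{sec:alg}

SPARC (Algorithm~\ref{alg}) proceeds in \emph{runs}. Run $k$ has an incumbent $x_k$ and consists of \emph{slots} $j=1,2,\dots$. Each slot tests at most one challenger, and the run ends when a challenger is accepted. The algorithm uses three positive integers:
\[
b=\Big\lceil\frac{768\sigma^2}{\gamma^2}\Big\rceil,\qquad
g=\Big\lfloor\frac{b\gamma^2}{768\sigma^2}\Big\rfloor,\qquad
m=\Big\lceil\frac5{\delta_0}\Big\rceil .
\]

\begin{algorithm}[t]
\caption{SPARC}\label{alg}
\begin{algorithmic}[1]
\Require Initial program $x_1=\theta_0$; parameters $\sigma,\gamma,\delta_0$
\For{run $k=1,2,\dots$}
\State $h\gets m$; $F\gets$ empty queue; $c(y)\gets0$ for all $y$
\For{slot $j=1,2,\dots$}
\If{$j\equiv1\pmod 6$}\Comment{fresh slot}
\State Evaluate $x_k$ up to $b$ times, stopping at a proposal that was never a challenger
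\State The challenger is that proposal, if one was found
\ElsIf{$j\equiv5\pmod 6$}\Comment{sweep slot}
\While{$F$ is empty}\Comment{each pass is one \emph{refill}}
\State Evaluate $x_k$ exactly $h$ times
\For{each distinct $y$ among the first $m$ resulting proposals}
\State Append $y$ to $F$ if $g$ divides $c(y)$
\State $c(y)\gets c(y)+1$
\EndFor
\State $h\gets2h+b|F|$
\EndWhile
\State Remove the first element of $F$ and make it the challenger
\Else\Comment{replay slot}
\State Write $j=2^a3^iw$ with $\gcd(w,6)=1$
\State The challenger is that of slot $w$ in run $k-a$, if there was one
\EndIf
\If{there is a challenger $y$ and $\textsc{Duel}(y,x_k,j)$ accepts}
\State $x_{k+1}\gets y$; end run $k$
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Sequential Duels}
$\textsc{Duel}(y,x,j)$ uses at most $r_j=1+\lfloor\log_4j\rfloor$ blocks. Block $i$ draws $b$ new rewards from each of $y$ and $x$, and computes
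\[
X_i=(\text{block average of }y)-(\text{block average of }x)-\gamma/2 .
\]
The duel rejects as soon as $X_1+\dots+X_i\le0$. It accepts if this never happens in $r_j$ blocks. Proposals made during a duel are ignored. The growth of $r_j$ makes the false acceptance probabilities of a run summable. Early stopping keeps the amortized cost at $O(b)$ evaluations per slot.

\paragraph{Sweeps and Exploitation}
Sweep slots work through batches of $m$ proposals. If the incumbent is bad, a batch probably contains an improvement, so the run ends after few refills. A run with many refills is therefore evidence of a good incumbent. SPARC responds by at least doubling, at each refill, the time it spends on that incumbent. The counters $c(y)$ matter only when the noise is so small that one evaluation is more accurate than necessary. In that case they thin out repeated tests.

\paragraph{Replay Memory}
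Fresh slots test only programs that have not been tested before, so they hold at most $N$ duels in total. Replay slots repair false rejections. We call fresh and sweep slots \emph{entry slots}. A challenger in entry slot $w$ returns in slots $3w,9w,\dots$ of the same run. It also returns $a$ runs later, in slots $2^aw,3\cdot2^aw,\dots$. Old candidates thus lose priority geometrically, but none is discarded.

\section{Theoretical Analysis}\label{sec:theory}

Let $s=\sigma^2/\gamma^2$ and $K=\min\{B/\gamma,N\}$, and define
\[
\Lambda=\frac K{\delta_0}+s\min\Big\{N,\frac K{\delta_0}\Big\},\qquad
L=\log\Big(e+\frac n\Lambda\Big),\qquad
\Gamma=\min\Big\{N,\frac L{\delta_0}\Big\}+sL\min\Big\{N,\frac1{\delta_0}\Big\}.
\]

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, SPARC satisfies $R_n\lesssim\min\{n,\Lambda+\Gamma\}$ for every $n\ge1$. In particular, for $n\ge2$, both of the following hold:
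\begin{align}
R_n&\lesssim\frac1{\delta_0}\Big(1+\frac{\sigma^2}{\gamma^2}\Big)\Big(\frac B\gamma+\log n\Big),\label{eq:free}\\
R_n&\lesssim\frac B{\gamma\delta_0}+\frac{\sigma^2N}{\gamma^2}+\Big(1+\frac{\sigma^2}{\gamma^2}\Big)\min\Big\{N,\frac1{\delta_0}\Big\}\log n.\label{eq:finite}
\end{align}
\end{theorem}

All proofs are in Appendix~\ref{sec:proof}. The term $\Lambda$ is the cost of climbing to a good incumbent, and it does not depend on $n$. The term $\Gamma$ is the cost of confirming that the optimizer has stopped improving the incumbent. It is paid only $O(1)$ times in expectation, however many levels were climbed.

Bound \eqref{eq:free} needs no embedding or filter. With $N=N_\varepsilon$, bound \eqref{eq:finite} is at most a constant times \eqref{eq:polca} for all parameter values. Deterministic rewards are covered by running SPARC with $\sigma=\gamma$. This gives $(B/\gamma+\log n)/\delta_0$, in place of the bound $B\log(n)/(\gamma\delta_0)$ of \citet{ren2026}.

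The next theorem shows that there is little room for further improvement.

\begin{theorem}\label{thm:lower}
Let $\delta_0\le1/2$, $B\ge3\gamma$, $N\ge2$ and $n\ge1$. Consider any algorithm, which may be randomized and may know all the parameters. Its worst-case regret over instances with these parameters and Gaussian rewards satisfies
\[
\sup R_n\gtrsim\min\{n,\;K/\delta_0+\Gamma\}.
\]
If $N\ge sK/\delta_0$, in particular if $N=\infty$, then $\sup R_n\gtrsim\min\{n,\Lambda+\Gamma\}$.
\end{theorem}

For $N=\infty$, the two theorems give the minimax rate \eqref{eq:rate}. They also match for every $N$ when $\sigma\le\gamma$ or $L\ge\min\{K,N\delta_0\}$, because then $\Lambda\lesssim K/\delta_0+\Gamma$. The condition on $L$ holds for all $n$ if $N\le1/\delta_0$, and for all large $n$ in general.

Finally, we examine the inputs of SPARC. Fix $B$, $\sigma$ and an algorithm, which may depend on $n$. Let $\overline R_n(\gamma,\delta_0)$ be its worst-case regret over instances with parameters $\gamma$, $\delta_0$ and $N=\infty$.

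\begin{theorem}\label{thm:inputs}
Fix $\delta_0\le1/2$ and $\gamma\le B/3$.
\begin{enumerate}
\item[(i)] For every integer $w\ge\max\{2,8\overline R_n(\gamma,\delta_0)\}$, we have $\overline R_n(\gamma,1/w)\ge n/4$.
\item[(ii)] If $\overline R_n(\gamma n^{-1/8},\delta_0)\le\sqrt n$ for all large $n$, then $\overline R_n(\gamma,\delta_0)\gtrsim s\log(n)/\delta_0^2$ for all large $n$.
\end{enumerate}
\end{theorem}

By (i), an algorithm with regret $O(\log n)$ for one value of $\delta_0$ has linear regret for a value of order $1/\log n$. No algorithm therefore satisfies \eqref{eq:free} for all $\delta_0$ at once. An algorithm satisfying \eqref{eq:free} for all $\gamma$ would have $\overline R_n(\gamma n^{-1/8},\delta_0)=O(n^{3/8})$. By (ii), it would lose a factor $1/\delta_0$ at the original $\gamma$, which contradicts \eqref{eq:free} when $\delta_0$ is small and $s\ge1$.

\section{Related Work}

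\paragraph{Theory of Generative Optimization}
The model, the assumption and the objective are due to \citet{ren2026}. To our knowledge, \eqref{eq:polca} was the best available bound for this objective. \citet{fackeldey2026} prove fitness-level bounds on hitting times for elitist generative selection, and handle sub-Gaussian noise by averaging repeated queries. \citet{acharya2026} give a convergence rate for elitist beam search under a similar improvement assumption, measured on cached scores. These results concern the time to reach a target. Regret also counts the evaluations spent afterwards. \citet{shawn2026} uses anytime-valid tests to control each acceptance decision of a self-evolving agent.

\paragraph{Bandits with Many Arms}
The quantity $R_n$ is a form of lenient regret \citep{merlis2021}. The closest bandit result is by \citet{deheide2021}, who draw arms from a fixed reservoir with a fraction $p^*$ of optimal arms and gap $\Delta$. They determine the cumulative regret $\log(n)/(p^*\Delta)$ up to a factor $\log(1/\Delta)$, and show that adapting to $p^*$ is impossible. The principle that $1/\delta_0$ replaces the number of arms comes from this line of work. Our lower bound for $\Gamma$ and Theorem~\ref{thm:inputs}(i) are counterparts of their results. In the present problem the reservoir depends on the selected program, and good programs may be reachable only through many bad ones.

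\paragraph{Sequential Tests and Tree Search}
A duel is a truncated sequential test in the sense of \citet{wald1947}. Related tests are used to find a biased coin \citep{chandrasekaran2014}. We borrow from streaming bandits the idea of an incumbent that faces early-stopped challenges \citep{assadi2020}, with a confidence level that grows with the index of the challenger \citep{jin2021}. Our bound on the number of runs is a drift argument \citep{he2001}. The hard instance for $\Lambda$ is a branching random walk, a classical model for tree search \citep{karp1983,pemantle2009}. Here its values are observed with noise and reflected at zero.

\section{Conclusion}

When the improvement parameters are known, the cost of stochastic generative optimization need not depend on the size of the program space. Each reward level costs of order $(1+\sigma^2/\gamma^2)/\delta_0$ evaluations, and so does each doubling of the horizon. Both costs are unavoidable in the worst case.

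\paragraph{Limitations}
For finite $N$ between $1/\delta_0$ and $sK/\delta_0$, with $s>1$, we do not know whether the horizon-independent term $sN$ is optimal. The lower bounds assume $\delta_0\le1/2$ and $B\ge3\gamma$. Theorem~\ref{thm:inputs} shows that unknown parameters have a cost, but does not determine that cost exactly. The constants are not optimized, and we make no claim about empirical performance.

\begin{thebibliography}{99}
\bibitem[Acharya et~al.(2026)]{acharya2026} A.~Acharya, P.~Studans, A.~Dhanda, S.~Amini Niaki, N.~V. Rao, V.~A. Khatri, and B.~Verkhovsky. SPLICE: Structured prompt local iterative combinatorial evolution. arXiv:2611.18883, 2026.
\bibitem[Assadi and Wang(2020)]{assadi2020} S.~Assadi and C.~Wang. Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. \emph{STOC}, 2020.
\bibitem[Chandrasekaran and Karp(2014)]{chandrasekaran2014} K.~Chandrasekaran and R.~Karp. Finding a most biased coin with fewest flips. \emph{COLT}, 2014.
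\bibitem[de~Heide et~al.(2021)]{deheide2021} R.~de~Heide, J.~Cheshire, P.~M\'enard, and A.~Carpentier. Bandits with many optimal arms. \emph{NeurIPS}, 2021.
\bibitem[Fackeldey and Sch\"utte(2026)]{fackeldey2026} K.~Fackeldey and C.~Sch\"utte. Closed-loop generative selection: Convergence, memory, and noisy oracles. arXiv:2607.22211, 2026.
\bibitem[He and Yao(2001)]{he2001} J.~He and X.~Yao. Drift analysis and average time complexity of evolutionary algorithms. \emph{Artificial Intelligence}, 127, 2001.
\bibitem[Jin et~al.(2021)]{jin2021} T.~Jin, K.~Huang, J.~Tang, and X.~Xiao. Optimal streaming algorithms for multi-armed bandits. \emph{ICML}, 2021.
\bibitem[Karp and Pearl(1983)]{karp1983} R.~Karp and J.~Pearl. Searching for an optimal path in a tree with random costs. \emph{Artificial Intelligence}, 21, 1983.
\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
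\bibitem[Merlis and Mannor(2021)]{merlis2021} N.~Merlis and S.~Mannor. Lenient regret for multi-armed bandits. \emph{AAAI}, 2021.
\bibitem[Pemantle(2009)]{pemantle2009} R.~Pemantle. Search cost for a nearly optimal path in a binary tree. \emph{Annals of Applied Probability}, 19, 2009.
\bibitem[Ren et~al.(2026)]{ren2026} X.~Ren, A.~Nie, T.~Xie, and C.-A. Cheng. POLCA: Stochastic generative optimization with LLM. arXiv:2603.14769, 2026.
\bibitem[Shawn(2026)]{shawn2026} Z.~Shawn. PACE: Anytime-valid acceptance tests for self-evolving agents. arXiv:2606.08106, 2026.
\bibitem[Tsybakov(2009)]{tsybakov2009} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Wald(1947)]{wald1947} A.~Wald. \emph{Sequential Analysis}. Wiley, 1947.
\end{thebibliography}

\appendix
\section{Full Proof of Section~\ref{sec:theory}}\label{sec:proof}

\subsection{Notations and Technical Lemmas}

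We rescale rewards so that $\gamma=1$ and $s=\sigma^2$. The definitions of $b$ and $g$ give
\begin{equation}\label{eq:bg}
b\le1+768s,\qquad 768s\le b/g\le1536s,\qquad g=1\text{ whenever }b\ge2 .
\end{equation}
We let SPARC continue forever. A run is bad or good according to its incumbent, and $k^*$ is the index of the first good run ($\infty$ if there is none). During run $k$, a program $y$ is \emph{improving} if $\mu(y)>\mu(x_k)+1$. Let $J_k$ be the slot in which run $k$ ends, with $J_k=\infty$ if it never ends. When it ends, let $D_k=\mu(x_{k+1})-\mu(x_k)$. We write $\EE_k$ for expectation given the history at the start of run $k$, and drop the index from $J_k,D_k$ when the run is fixed.

The first four lemmas give the upper bound.

\begin{lemma}[Duels]\label{lem:duel}
\leavevmode
\begin{enumerate}
\item[(a)] A duel with $\Delta=\mu(y)-\mu(x)\ge3/4$ rejects with probability at most $2e^{-16g\Delta}$.
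\item[(b)] Given the history at the start of any slot of a run,
\[
\EE\big[Je^{8(1-D)};\,J<\infty,\,D<\tfrac14\big]\le\tfrac1{20},\qquad
\EE\big[e^{-8D};\,J<\infty\big]\le\tfrac14 .
\]
\item[(c)] For $n\le\infty$, consider the duels of run $k$ that begin within the first $n$ steps. Let $J^{(n)}$ be the supremum of their slots, or $0$ if there are none. Their total number of steps has $\EE_k$-expectation at most $16b\,\EE_k[J^{(n)}]$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Number of runs]\label{lem:runs}
The expected number of runs is at most $6K$. The expected number of runs with index at least $k^*$ is at most $6$.
\end{lemma}

\begin{lemma}[One bad run]\label{lem:bad}
A bad run $k$ satisfies $\EE_k[J]\lesssim\min\{N,m\}$. Its number of steps has $\EE_k$-expectation $\lesssim m+b\,\EE_k[J]$.
\end{lemma}

\begin{lemma}[Amortized climb]\label{lem:climb}
$\EE\big[\sum_{k<k^*}J_k\big]\lesssim N+K/(b\delta_0)$.
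\end{lemma}

The lower bounds use the following standard facts \citep[Chapters~14--15]{lattimore2020}, \citep[Chapter~2]{tsybakov2009}. Consider two environments with the same optimizer and Gaussian rewards of variance $s$, whose means are $\mu_0$ and $\mu_1$. For a fixed algorithm, the laws of the history up to an integrable stopping time $T$ satisfy
\begin{equation}\label{eq:chain}
\KL(\PP_0,\PP_1)=\EE_0\Big[\sum_{t\le T}\frac{(\mu_0(\theta_t)-\mu_1(\theta_t))^2}{2s}\Big].
\end{equation}
Any two laws with densities $p_0,p_1$ satisfy $\int(\sqrt{p_0}-\sqrt{p_1})^2\le\KL(\PP_0,\PP_1)$. For any event $E$, they also satisfy
\begin{equation}\label{eq:test}
\PP_0(E^c)+\PP_1(E)\ge\tfrac12e^{-\KL(\PP_0,\PP_1)},\qquad
\KL(\PP_0,\PP_1)\ge\PP_0(E)\log\frac1{\PP_1(E)}-\log2 .
\end{equation}

\begin{lemma}[Change of measure at a geometric time]\label{lem:com}
Let $u\ge1$ be an integer. Consider two environments as above, with $\mu_0=\mu_1$ outside a set $A$ and $(\mu_0-\mu_1)^2\le2s/u$ on $A$. Let $\tau$ be independent of the interaction, with $\PP[\tau=t]=\lambda(1-\lambda)^{t-1}$ for $t\ge1$. Then every algorithm satisfies
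\[
\PP_1[\theta_\tau\in A]\le4\Big(1+\frac1{\lambda u}\Big)\PP_0[\theta_\tau\in A].
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:duel}}

Given the history at the start of a duel, the $X_i$ are i.i.d.\ with mean $\Delta-\frac12$. They are sub-Gaussian with variance proxy $2s/b\le1/(384g)$. Put $S_i=X_1+\dots+X_i$.

\paragraph{False rejection}
If $\Delta\ge3/4$, then $(\Delta-\frac12)^2\ge\Delta/12$. Hence $\PP[S_i\le0]\le e^{-192gi(\Delta-1/2)^2}\le e^{-16gi\Delta}$. Summing over $i\ge1$ proves (a).

\paragraph{False acceptance}
If $\Delta\le1/4$, the symmetric calculation shows that the duel in slot $j$ accepts with probability at most $\PP[S_{r_j}>0]\le e^{-16r_j(1-\Delta)}$. Slots with $r_j=r$ satisfy $j<4^r$, so their indices sum to at most $16^r$. The first expectation in (b) is therefore at most
\[
\sum_{r\ge1}16^r\sup_{\Delta\le1/4}e^{-(16r-8)(1-\Delta)}\le\sum_{r\ge1}(16e^{-6})^r<\frac1{20}.
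\]
The second is then at most $e^{-2}+e^{-8}/20<1/4$.

\paragraph{Cost}
Fix a duel in slot $j$, and write $r=r_j$ and $q_i=\PP[S_1>0,\dots,S_i>0]$, with $q_0=1$. The duel accepts with probability $q_r$, and its expected number of blocks is $\sum_{i<r}q_i$. The sequence $q_i$ is nonincreasing. Since the increments are i.i.d., it also satisfies $q_{i+i'}\ge q_iq_{i'}$. Thus $q_r\ge q_i^{\lceil r/i\rceil}\ge q_i^{2r/i}$ for $1\le i\le r$.

If $q_r\le2^{-r}$, it follows that $q_i\le2^{-i/2}$, and so $\sum_{i<r}q_i\le4$. Otherwise $\sum_{i<r}q_i\le r\le r2^rq_r\le4^rq_r\le4jq_r$. In both cases, the expected number of blocks is at most $4+4j\,\PP[\text{accept}]$.

Whether a duel begins within the first $n$ steps is known when it begins. There are at most $J^{(n)}$ such duels. At most one of them accepts, and its slot is at most $J^{(n)}$. Their expected total number of blocks is therefore at most $8\EE_k[J^{(n)}]$. A block takes $2b$ steps, which proves (c). \qed

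\subsection{Proof of Lemma~\ref{lem:runs}}

Let $k_0$ be $1$ or $k^*$, and condition on the history at the start of run $k_0$. If $k^*=\infty$, there are no runs to count in the second case. Let $M$ be the number of runs started from $k_0$ onward, truncated at an arbitrary finite value.

Along a sample path, define $I=\bigcup_k(\mu(x_k)-\frac14,\mu(x_k)]$, and let $\varphi(v)$ be the Lebesgue measure of $I\cap(-\infty,v]$. The function $\varphi$ is nondecreasing and $1$-Lipschitz, with values in $[0,N/4]$. A run with $D_k\ge1/4$ increases $\varphi(\mu(x_k))$ by at least $1/4$. Any other completed run decreases it by at most $D_k^-=\max\{-D_k,0\}$. The net increase is at most $\min\{N/4,B-\mu(x_{k_0})\}$. Applying this to the first $M-1$ runs gives
\[
M\le1+\min\{N,4(B-\mu(x_{k_0}))\}+\sum_{k=k_0}^{k_0+M-2}(1+4D_k^-)\one\{D_k<\tfrac14\}.
\]
For $D<1/4$ we have $1+4D^-\le e^{8(1-D)}$. By Lemma~\ref{lem:duel}(b), each run that is started contributes at most $1/20$ to the expectation of the sum. Hence
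\[
\EE[M]\le\tfrac{20}{19}\big(1+\min\{N,4(B-\mu(x_{k_0}))\}\big).
\]
The minimum is at most $4K$ for $k_0=1$, and at most $4$ for $k_0=k^*$. Since $K\ge1$, removing the truncation proves both claims. \qed

\subsection{Proof of Lemma~\ref{lem:bad}}

Let $\ell^*$ be the number of refills in the run. Let $h_\ell$ be the number of steps in refill $\ell$, and $f_\ell$ the number of programs it appends. Then
\begin{equation}\label{eq:h}
h_1=m,\qquad h_{\ell+1}=2h_\ell+bf_\ell,\qquad f_\ell\le\min\{N,m\}.
\end{equation}

\paragraph{Bounding the number of refills}
If $\ell^*>\ell$, then all programs appended by the first $\ell$ refills were rejected. Given the past, the first $m$ proposals of a refill contain no improving program with probability at most $(1-\delta_0)^m\le e^{-5}$. The probability that this happens in at least half of the first $\ell$ refills is at most $2^\ell e^{-5\ell/2}\le6^{-\ell}$.

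Otherwise, after $\ell$ refills, the counters of the improving programs sum to at least $\ell/2$. A program with counter $c$ has been appended $\lceil c/g\rceil$ times. So the first $\lceil\ell/(2g)\rceil$ sweep duels with an improving challenger all took place and rejected. By Lemma~\ref{lem:duel}(a), this has probability at most $(2e^{-16g})^{\ell/(2g)}\le6^{-\ell}$. Therefore
\begin{equation}\label{eq:refills}
\PP[\ell^*>\ell]\le2\cdot6^{-\ell},\qquad
\EE_k[2^{\ell^*}]=1+\sum_{\ell\ge0}2^\ell\,\PP[\ell^*>\ell]\le4 .
\end{equation}
Every sixth slot consumes an element of $F$, so $J\le6\ell^*\min\{N,m\}+4$. This proves the first claim, and shows that a bad run ends almost surely.

\paragraph{Bounding the number of steps}
Duels take at most $16b\,\EE_k[J]$ steps in expectation. Drawing proposals in fresh slots takes at most $bJ$ steps. By \eqref{eq:h}, refills take
\[
\sum_{\ell\le\ell^*}h_\ell\le2^{\ell^*}m+b\sum_{1\le i<\ell^*}2^{\ell^*-i}f_i
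\]
steps. If $b=1$, this is at most $2^{\ell^*+1}m$, whose expectation is at most $8m$.

If $b\ge2$, then $g=1$ and the counters have no effect. The proof of \eqref{eq:refills} can then be restarted at refill $i+1$. Given the history at the start of that refill, it shows that $2^{\ell^*-i}$ has expectation at most $4$. Since $\sum_{i<\ell^*}f_i\le J$, refills take at most $4m+4b\,\EE_k[J]$ steps in expectation. \qed

\subsection{Proof of Lemma~\ref{lem:climb}}

We may assume $N<\infty$. To measure how long run $k$ might wait for a useful old challenger, define
\[
W_k=\max\;2^aw\,e^{8(\mu(y)-\mu(x_k)-1)} .
\]
The maximum is over $1\le a<k$ and over the entry slots $w$ of run $k-a$ that had a challenger $y$. An empty maximum is $0$. We prove that every bad run $k$ satisfies
\begin{align}
\EE_k[J_k]&\le6+\frac{36}{b\delta_0}+36\,\EE_k[\nu_k]+2W_k,\label{eq:JW}\\
\EE_k[W_{k+1}]&\le\tfrac12W_k+\tfrac1{16}\EE_k[J_k],\label{eq:WJ}
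\end{align}
where $\nu_k$ counts the programs that become challengers for the first time in run $k$.

\paragraph{Proof of \eqref{eq:JW}}
Let $j_0$ be the first fresh slot that draws an improving proposal while looking for its challenger. Put $j_0=J$ if the run ends without one. Each earlier fresh slot either draws $b$ non-improving proposals or produces a first-time challenger. By Assumption~\ref{ass}, the expected number of such draws before the first improving one is at most $1/\delta_0$. There are at least $(j_0-1)/6$ earlier fresh slots, so
\[
\EE_k[j_0]\le1+\frac6{b\delta_0}+6\,\EE_k[\nu_k].
\]
Suppose slot $j_0$ draws an improving proposal $y$. Either $y$ becomes the challenger of this slot, or it was a challenger before. A program's first appearance as a challenger is always in an entry slot. In both cases, therefore, $y$ is the challenger of an entry slot $w$ in some run $k-a$. If $a=0$, then $w\le j_0$. If $a\ge1$, then $2^aw\le W_k$, because $y$ is improving.

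As long as run $k$ lasts, $y$ is the challenger of every slot $3^i2^aw$. The first such slot $j_1\ge j_0$ satisfies $j_1\le\max\{3j_0,W_k\}$. Condition on the history just before the duel stage of slot $j_0$. Each subsequent duel of $y$ rejects with probability at most $1/6$, so $J>3^{i-1}j_1$ has probability at most $6^{-i}$ for $i\ge1$. The conditional expectation of $J$ is thus at most $j_1\sum_{i\ge0}3^i6^{-i}=2j_1$. If no improving proposal is drawn, then $J=j_0$. Hence $\EE_k[J]\le6\EE_k[j_0]+2W_k$, which gives \eqref{eq:JW}.

\paragraph{Proof of \eqref{eq:WJ}}
For each slot $j\le J$ with a challenger $y$, put $\Delta_j=\mu(y)-\mu(x_k)$. By the definition of $W_k$,
\[
W_{k+1}\le2e^{-8D}W_k+2Z,\qquad Z=\max_{j\le J}\,j\,e^{8(\Delta_j-D-1)} .
\]
The first term has expectation at most $W_k/2$, by Lemma~\ref{lem:duel}(b). In $Z$, the term $j=J$ equals $e^{-8}J$, and each term with $\Delta_j\le3/4$ is at most $Je^{-2-8D}$. Consequently,
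\[
Z\le e^{-4}J+Je^{-2-8D}\one\{D<\tfrac14\}+\sum_{j<J:\,\Delta_j>3/4}j\,e^{8(\Delta_j-1)}e^{-8D}.
\]
The middle term has expectation at most $e^{-10}$.

For the sum, condition on the start of a duel in slot $j$ with $\Delta_j>3/4$. Apply Lemma~\ref{lem:duel}(a) to this duel. If it rejects, apply Lemma~\ref{lem:duel}(b) at slot $j+1$. The expected contribution of slot $j$ is at most
\[
j\,e^{8(\Delta_j-1)}\cdot2e^{-16\Delta_j}\cdot\tfrac14\le\tfrac12e^{-8}j\le e^{-8}j\,\PP[\text{this duel accepts}].
\]
The sum therefore has expectation at most $e^{-8}\EE_k[J]$. Since $J\ge1$, we obtain $\EE_k[Z]\le(e^{-4}+e^{-10}+e^{-8})\EE_k[J]\le\EE_k[J]/32$. This gives \eqref{eq:WJ}.

\paragraph{Summing over runs}
Fix a finite $\bar k$. Let $\mathcal J$ and $\mathcal W$ be the expected sums of $J_k$ and $W_k$ over $k<\min\{k^*,\bar k\}$. They are finite by Lemma~\ref{lem:bad} and \eqref{eq:WJ}. The event $\{k<k^*\}$ is known at the start of run $k$, and $W_1=0$. Thus \eqref{eq:WJ} gives $\mathcal W\le\mathcal W/2+\mathcal J/16$, that is, $\mathcal W\le\mathcal J/8$. Using \eqref{eq:JW}, Lemma~\ref{lem:runs} and $\sum_k\nu_k\le N$, we get
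\[
\mathcal J\le6K\Big(6+\frac{36}{b\delta_0}\Big)+36N+\frac{\mathcal J}4 .
\]
Since $K\le N$, letting $\bar k\to\infty$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:com}}

Let $\nu=\#\{t\le\tau:\theta_t\in A\}$ and $\nu'=\min\{\nu,u\}$. In either environment,
\[
\EE[\nu]=\sum_{t\ge1}(1-\lambda)^{t-1}\PP[\theta_t\in A]=\PP[\theta_\tau\in A]/\lambda .
\]
Stop the interaction at time $\tau$ or at the $u$-th evaluation in $A$, whichever comes first. Let $p_0,p_1$ be the densities of the stopped history. By \eqref{eq:chain}, their divergence is at most $\EE_0[\nu']/u$. Since $p_1\le2p_0+2(\sqrt{p_1}-\sqrt{p_0})^2$ and $\nu'\le u$,
\[
\EE_1[\nu']\le2\EE_0[\nu']+2u\int(\sqrt{p_1}-\sqrt{p_0})^2\le4\EE_0[\nu].
\]
Because $\tau$ is memoryless, $\EE_1[\nu-\nu']\le\PP_1[\nu'=u]/\lambda\le\EE_1[\nu']/(\lambda u)$. Adding the two bounds proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

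\paragraph{Runs before $k^*$}
Lemmas~\ref{lem:runs} and~\ref{lem:bad} give $\EE[\sum_{k<k^*}J_k]\lesssim K/\delta_0$. Combining this with Lemmas~\ref{lem:bad} and~\ref{lem:climb}, the expected number of steps in these runs is
\[
\lesssim Km+b\,\EE\Big[\sum_{k<k^*}J_k\Big]\lesssim\frac K{\delta_0}+b\min\Big\{N,\frac K{\delta_0}\Big\}\lesssim\Lambda .
\]
By Lemma~\ref{lem:runs}, there are at most six further runs in expectation. It remains to show that each contributes $\lesssim\Lambda+\Gamma$ to the regret, given the history at its start. For a bad run, Lemma~\ref{lem:bad} bounds the expected number of steps by a constant times $m+b\min\{N,m\}\lesssim\Lambda$.

\paragraph{A good run}
In a good run, bad programs are evaluated only in duels. Let $Q$ be the sum of $f_\ell$ over those refills of the run that have $h_\ell\le n$. Every sweep duel that begins by step $n$ comes from such a refill, so $J^{(n)}\le6Q+4$. Since $b\lesssim\Lambda$, Lemma~\ref{lem:duel}(c) reduces the claim to the pathwise bound $bQ\lesssim\Lambda+\Gamma$.

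The refills with $h_{\ell+1}\le\Lambda$ form an initial segment $1,\dots,\ell_0$, possibly empty. By \eqref{eq:h}, they contribute at most $\Lambda$ to $bQ$. Any refill $\ell\ge\ell_0+2$ has $h_\ell>2^{\ell-\ell_0-2}\Lambda$. Hence at most $2+\max\{0,\log_2(n/\Lambda)\}\le4L$ further refills contribute to $Q$, and they are consecutive.

These refills involve at most $\min\{N,4Lm\}$ distinct programs and make at most $4L\min\{N,m\}$ counter increments. A program whose counter is incremented $c$ times in them is appended at most $1+c/g$ times. By \eqref{eq:bg},
\[
bQ\le\Lambda+b\min\{N,4Lm\}+\frac bg\cdot4L\min\{N,m\}\lesssim\Lambda+\Gamma .
\]
This proves $R_n\lesssim\Lambda+\Gamma$, and $R_n\le n$ is trivial. Bounds \eqref{eq:free} and \eqref{eq:finite} follow from $K\le B/\gamma$ and $1\le L\le\log(e+n)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix an algorithm and let $R$ be its worst-case regret. It suffices to prove $R\gtrsim\min\{n,V\}$ separately for each term $V$ of the claimed bound. All rewards below are Gaussian with variance $s$.

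\paragraph{The term $K/\delta_0$}
Let $\kappa=\min\{\lfloor2B/3\rfloor,N-1\}\ge K/3$. Take programs $0,\dots,\kappa$ with means $\mu(i)=B-\frac32(\kappa-i)$, and start at $0$. Program $i<\kappa$ proposes $i+1$ with probability $\delta_0$. In all other cases a program proposes itself. Only program $\kappa$ is good. In $T=\min\{n,\lfloor\kappa/(2\delta_0)\rfloor\}$ steps, the probability of $\kappa$ successful proposals is at most $1/2$, by Markov's inequality. Hence $R\ge T/2\gtrsim\min\{n,K/\delta_0\}$.

\paragraph{Star instances}
The two terms of $\Gamma$ use a hub $\theta_0$ and $w\le N-1$ leaves. The hub proposes a uniformly random leaf, and each leaf proposes the hub. Let $0<\eta<1/2$.
\begin{itemize}
\item Under $\PP_0$, the hub has mean $B-1+\eta$ and all leaves have mean $B-5/2$.
\item Under $\PP_S$, the hub has mean $B-1-\eta$, the leaves in $S$ have mean $B$, and the other leaves have mean $B-5/2$.
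\end{itemize}
The instance $\PP_0$ satisfies Assumption~\ref{ass} for every $\delta_0$, and $\PP_S$ satisfies it if $|S|\ge\delta_0w$. The hub is good under $\PP_0$ and bad under $\PP_S$.

\paragraph{The term $sL\min\{N,1/\delta_0\}$}
Let $w=\min\{N-1,\lfloor1/\delta_0\rfloor\}\ge\frac12\min\{N,1/\delta_0\}$ and $V=sw\le\Lambda$. Under $\PP_0$, some leaf $y$ is evaluated at most $R/w$ times in expectation. Let $E$ be the event that the hub is evaluated at least $n/2$ times. Both $\PP_0(E^c)$ and $\PP_{\{y\}}(E)$ are at most $2R/n$. By \eqref{eq:chain}, the divergence between these instances is at most $25R/(8V)+2n\eta^2/s$. Applying \eqref{eq:test} and letting $\eta\to0$ gives
\[
R\ge\tfrac8{25}V\log\frac n{8R}.
\]
We may assume $R<n/32$, so this implies $R\gtrsim V$. If $n>8^4V$, then either $R\ge\sqrt{nV}$ or $n/(8R)\ge(n/V)^{1/4}$. In every case, $R\gtrsim V\log(e+n/V)\ge VL$.

\paragraph{The term $\min\{N,L/\delta_0\}$}
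Suppose the regret under $\PP_0$ is at most $w/8$. Then, with probability at least $1/2$, at most $w/4$ leaves are evaluated. Let $S$ be a uniformly random set of $a=\lceil\delta_0w\rceil$ leaves. Since $a-1<w/2$, it avoids a given set of at most $w/4$ leaves with probability at least
\[
\prod_{i=0}^{a-1}\Big(1-\frac{w/4}{w-i}\Big)\ge2^{-a}.
\]
So for some $S$, the probability under $\PP_0$ that no leaf in $S$ is evaluated is at least $2^{-a-1}$. Changing the means on $S$ does not change this probability. Changing the mean of the hub alters it by an amount that vanishes as $\eta\to0$, uniformly in $S$. On this event, all $n$ evaluations are bad under $\PP_S$. If the supposition holds for every $\eta$, we conclude that
\begin{equation}\label{eq:miss}
\sup_{\eta,\;|S|=a}\,(\text{regret under }\PP_S)\ge n2^{-a-1}.
\end{equation}
Thus $R\ge\min\{w/8,\,n2^{-\delta_0w-2}\}$ for all $1\le w\le N-1$. Put $L'=\log(e+n\delta_0)\ge L$, and choose $w=\min\{N-1,\lfloor L'/(2\delta_0)\rfloor\}\ge1$. Then $w\gtrsim\min\{N,L'/\delta_0\}$, and
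\[
n2^{-\delta_0w}\ge\frac n{\sqrt{e+n\delta_0}}\gtrsim\min\Big\{n,\frac{L'}{\delta_0}\Big\}.
\]
Hence $R\gtrsim\min\{n,N,L/\delta_0\}$. This completes the first claim of the theorem.

\paragraph{The term $sK/\delta_0$: construction}
Now let $N\ge sK/\delta_0$. If $s<10^4$ or $K<3000$, then $\Lambda\lesssim K/\delta_0+\Gamma$ and we are done. Otherwise, set
\[
\kappa=\lfloor2K/3\rfloor,\qquad p=\tfrac43\delta_0\le\tfrac23,\qquad u=\lfloor s/10^4\rfloor,
\]
\[
T=\min\Big\{n,\Big\lfloor\frac{\kappa u}{400p}\Big\rfloor\Big\},\qquad
\lambda=\max\Big\{\frac pu,\frac1{2T}\Big\}.
\]
Then $T\gtrsim\min\{n,sK/\delta_0\}$, $\lambda\le2/3$ and $1/2\le\lambda T\le\kappa/400$. We show that $R\ge T/4$.

The programs are the nodes of an infinite tree with root $\theta_0$. A node at depth $d$ has $M_d$ children and proposes one of them uniformly at random. Each non-root node $v$, with parent $v^-$, receives an independent label $\omega_v\sim\mathrm{Bernoulli}(p)$. Define levels by $\xi(\theta_0)=0$ and
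\[
\xi(v)=\begin{cases}\xi(v^-)+1,&\omega_v=1,\\ \max\{\xi(v^-)-80,0\},&\omega_v=0.\end{cases}
\]
Set $\mu(v)=B-\frac32\max\{\kappa-\xi(v),0\}\in[0,B]$. A node is good exactly when its level is at least $\kappa$. The optimizer does not depend on the labels.

Call a labeling \emph{valid} if, at every node, at least a fraction $\delta_0$ of the children have label $1$. Valid labelings satisfy Assumption~\ref{ass}. By Hoeffding's inequality, a given node at depth $d$ violates the condition with probability at most $e^{-2M_d\delta_0^2/9}$. Choose $M_0,M_1,\dots$ successively, so that the union bound at depth $d$ is at most $2^{-d-3}$. The labeling is then valid with probability at least $3/4$.

We analyze the first $T$ steps, averaging over all labelings. For this purpose, let the algorithm select the root after step $T$. Only finitely many nodes can then be selected, so all sums over nodes below are finite. Let $z=\theta_\tau$, where $\tau$ is the geometric time of Lemma~\ref{lem:com}.

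\paragraph{Changing one label}
Call $v$ \emph{clipped} if $\omega_v=0$ and $\xi(v^-)<80$. Write $y\succeq v$ if $y$ is $v$ or a descendant of $v$. In that case, let $c(v,y)$ count the clipped nodes on the path from $v$ to $y$, excluding $v$. Put $\rho=81/80$ and $\beta=2^{-1/81}$. For a non-root node $v$, define
\[
G_v=\rho^{\xi(v^-)}\beta^{c(v,z)}\one\{z\succeq v\}.
\]
We claim that
\begin{equation}\label{eq:odds}
\EE[G_v;\,\omega_v=1]\le40\,\EE[G_v;\,\omega_v=0].
\end{equation}
Fix all labels except $\omega_v$. This fixes $\xi(v^-)$. Use subscripts $1$ and $0$ for the two values of $\omega_v$. Along any path down from $v$, the difference $\xi_1-\xi_0$ lies in $[0,81]$ and is nonincreasing. It vanishes at a node that is clipped when $\omega_v=1$. It drops by at least one at a node that is clipped only when $\omega_v=0$. Therefore $c_0(v,y)\le c_1(v,y)+81$, and for every $i\ge0$ the two environments agree outside
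\[
A_i=\{y\succeq v:c_1(v,y)\le i\}.
\]
Their means differ by at most $121.5$, and $121.5^2\le2s/u$. Apply Lemma~\ref{lem:com} to each $A_i$, multiply by $(1-\beta)\beta^i$, and sum over $i$. Since $\lambda u\ge p$ and $\beta^{c_1}\le2\beta^{c_0}$, we get
\begin{align*}
\EE_1[\beta^{c_1(v,z)};z\succeq v]
&\le4(1+1/p)\,\EE_0[\beta^{c_1(v,z)};z\succeq v]\\
&\le8(1+1/p)\,\EE_0[\beta^{c_0(v,z)};z\succeq v].
\end{align*}
Multiply by $p\rho^{\xi(v^-)}$ and average over the other labels. Since $8(1+p)/(1-p)\le40$, this proves \eqref{eq:odds}.

\paragraph{Bounding the level of the selected node}
Follow the quantity $\beta^{c(v,z)}\rho^{\xi(v)}$ as $v$ moves from the root to $z$. It starts at a value of at most $1$ and ends at $\rho^{\xi(z)}$. Its increment from $v^-$ to $v$ equals
\begin{itemize}
\item $(\rho-1)G_v=G_v/80$, if $\omega_v=1$;
\item $(\rho^{-80}-1)G_v\le-G_v/2$, if $\omega_v=0$ and $v$ is not clipped;
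\item $\beta^{c(v,z)}-\beta G_v\le\beta^{c(v,z)}-G_v/2$, if $v$ is clipped.
\end{itemize}
The clipped nodes on the path have distinct values of $c(v,z)$. Summing the increments therefore gives
\[
\rho^{\xi(z)}\le1+\frac1{1-\beta}+\sum_{v\ne\theta_0}G_v\Big(\frac{\one\{\omega_v=1\}}{80}-\frac{\one\{\omega_v=0\}}2\Big).
\]
By \eqref{eq:odds}, each summand has nonpositive expectation. Hence $\EE[\rho^{\xi(z)}]\le120$, and
\[
\PP[z\text{ is good}]\le120\rho^{-\kappa}\le120e^{-\kappa/100}.
\]
For $t\le T$, we have $\PP[\tau=t]\ge\lambda e^{-2\lambda T}\ge e^{-\kappa/200}/(2T)$. Since $\kappa\ge2000$,
\[
\sum_{t\le T}\PP[\theta_t\text{ is good}]\le240\,Te^{-\kappa/200}\le T/2 .
\]
The regret in the first $T$ steps, averaged over labelings, is thus at least $T/2$. Invalid labelings contribute at most $T/4$. Some valid labeling therefore has regret at least $T/4$.

If $N$ is finite, let the optimizer of this instance always propose one fixed good node after step $T$. Assumption~\ref{ass} still holds, the first $T$ steps are unchanged, and at most $T+2\le sK/\delta_0\le N$ programs occur. Hence $R\ge T/4$. \qed

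\subsection{Proof of Theorem~\ref{thm:inputs}}

Write $R=\overline R_n(1,\delta_0)$.

\paragraph{Unknown $\delta_0$}
For every $\eta$, the star instance $\PP_0$ with $w$ leaves has regret at most $R\le w/8$. Apply \eqref{eq:miss} with improvement probability $1/w$, so that $a=1$. This proves (i).

\paragraph{Unknown $\gamma$}
Let $\eta=n^{-1/8}$ and take $n$ large, so that in particular $\eta<1/4$. We may assume $R\le n^{1/8}$, since otherwise the conclusion holds for large $n$.

Let $w=\lfloor1/(2\delta_0)\rfloor$. Take programs $y_i$ and $z_{ij}$ for $1\le i,j\le w$, with Gaussian rewards and $\theta_0=y_1$. Program $y_i$ proposes uniformly from $\{y_1,\dots,y_w,z_{i1},\dots,z_{iw}\}$, and $z_{ij}$ proposes $y_i$. Under $\PP_0$, every $y_i$ has mean $B-1+\eta$ and every $z_{ij}$ has mean $B-5/2$. This instance has parameters $(1,\delta_0)$, so some $z_{ij}$ is evaluated at most $R/w^2$ times in expectation.

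Fix this pair $(i,j)$. We define two alternatives, both of which raise $\mu(z_{ij})$ to $B$.
\begin{itemize}
\item $\PP_1$ also lowers $\mu(y_i)$ by $2\eta$. It has parameters $(1,\delta_0)$, and $y_i$ is bad.
\item $\PP_2$ also raises $\mu(y_i)$ by $2\eta$. It has parameters $(\eta,\delta_0)$, and only $z_{ij}$ is good. Indeed, $z_{ij}$ improves $y_i$, program $y_i$ improves every other $y_{i'}$, and every other $z_{i'j'}$ is improved by $y_{i'}$.
\end{itemize}
Let $u=\lceil n^{1/4}\rceil$, and stop at the $u$-th evaluation of $y_i$ or at step $n$, whichever comes first. By \eqref{eq:chain}, the stopped histories satisfy
\[
\KL(\PP_0,\PP_a)\le\frac{25R}{8sw^2}+\frac{2u\eta^2}s\le\frac{25R}{8sw^2}+\frac4s,\qquad a=1,2 .
\]
Let $E_1$ be the event that $y_i$ is evaluated $u$ times by step $n$. Let $E_2$ be the event that $E_1$ fails and $z_{ij}$ is evaluated at most $n/2$ times. Both are determined by the stopped history. By Markov's inequality,
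\[
\PP_0(E_1\cup E_2)\ge1-\frac{2R}n\ge\frac12,\qquad
\PP_1(E_1)\le\frac Ru\le n^{-1/8},\qquad
\PP_2(E_2)\le\frac2{\sqrt n}\le n^{-1/8}.
\]
Choose $a$ with $\PP_0(E_a)\ge1/4$. The second inequality in \eqref{eq:test} gives
\[
\frac{25R}{8sw^2}+\frac4s\ge\frac{\log n}{32}-\log2 .
\]
Since $w\ge1/(4\delta_0)$, we obtain $R\gtrsim s\log(n)/\delta_0^2$ for all large $n$. \qed

\end{document}
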